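\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\GTV}{G_{\mathrm{TV}}}
\newcommand{\GEx}{G_{\mathrm{Ex}}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Common Information of Correlated Gaussian Sources with Identical Terminals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact common information of a $\rho$-correlated Gaussian pair is finite and was
recently determined by Yu. In this paper, we ask what happens when the two terminals must
apply the same channel to the common randomness. For $0<\rho<1$, a known rigidity theorem
for exchangeable sequences then rules out exact synthesis from a discrete common variable.
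We determine how fast the cost diverges. Suppose either that identical terminals must
attain total variation error $e^{-nE}$ at blocklength $n$, or that the synthesis must be
exact and the terminals may use different channels with probability at most $e^{-nE}$. In
both cases, for large $E$ and all $n\ge\log^5E$, the minimum entropy rate is
$\frac12\log\log E+O(1)$, where the implied constant depends only on $\rho$. At a fixed
blocklength, the entropy needed for precision $\epsilon$ has order
$\log\log\log(1/\epsilon)$. The converse rests on a local form of Hardy's uncertainty
principle. The codes are built from a kernel of Ingham type, a lattice, and a spectral
factorization that preserves nonnegativity.
\end{abstract}

\begin{IEEEkeywords}
Gaussian sources, Exact common information, Exchangeability, Completely positive
factorization, Uncertainty principle
\end{IEEEkeywords}

\section{Introduction}

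\subsection{Common information}

Two terminals observe a discrete random variable $W$ and, without communicating, produce
outputs $X^n$ and $Y^n$. A code consists of the weights $p_w=P_W(w)$ and the two local
channels. Its output distribution is
\[
P_{X^nY^n}=\sum_w p_w\,P_{X^n|w}\otimes P_{Y^n|w}.
\]
The aim is to reproduce a target $\pi_{XY}^{\otimes n}$ with as little common randomness
as possible. If a vanishing error is tolerated, the optimal rate is Wyner's common
information $C_{\rm Wyner}$ \cite{Wyner}. If $P_{X^nY^n}=\pi_{XY}^{\otimes n}$ is
required, the least asymptotic value of $H(W)/n$ is the exact common information
$C_{\rm Exact}$ of Kumar, Li, and El Gamal \cite{KLE}. Li and El Gamal \cite{LE} proved
that it is finite for log-concave densities. Yu and Tan \cite{YT} showed that it can
exceed $C_{\rm Wyner}$, and Yu \cite{YuD} obtained a single-letter formula for finite
alphabets.

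\subsection{Identical terminals}

In this model, each terminal knows whether it is the first or the second, and may act
accordingly. This is not always the case. Yu \cite{YuG} motivates exact common information
by a body that breaks into fragments, which then evolve independently. If the fragments
are of the same kind and obey the same law, then $P_{X^n|w}=P_{Y^n|w}$ for every $w$. The
same constraint holds for two processors running the same program without identifiers. We
call such a code \emph{symmetric}. Its outputs are conditionally i.i.d., as in de
Finetti's theorem. In matrix language, a symmetric code is a completely positive
factorization \cite{BS} of its output distribution, whereas a general code is a
nonnegative factorization.

We measure the price of symmetry in two ways. The first keeps the symmetry and relaxes
exactness. The second keeps exactness and relaxes the symmetry.

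\begin{defn}
Let $0\le\epsilon\le1$. Define $\GTV(n,\epsilon)$ as the infimum of $H(W)$ over symmetric
codes such that
\[
\sup_{\mathcal A}\big|P_{X^nY^n}(\mathcal A)-\pi_{XY}^{\otimes n}(\mathcal A)\big|
\le\epsilon .
\]
Define $\GEx(n,\epsilon)$ as the infimum of $H(W)$ over codes such that
\[
P_{X^nY^n}=\pi_{XY}^{\otimes n},\qquad
\sum_{w:\,P_{X^n|w}\ne P_{Y^n|w}}p_w\le\epsilon .
\]
\end{defn}

Replacing $P_{Y^n|w}$ by $P_{X^n|w}$ in a code of the second kind produces a code of the
first kind. Hence,
\begin{equation}
\GTV(n,\epsilon)\le\GEx(n,\epsilon).\label{eq:order}
\end{equation}
Moreover, $\frac1n\GEx(n,1)\to C_{\rm Exact}(\pi_{XY})$.

\subsection{The Gaussian setting}

From now on, the target is the centered bivariate Gaussian distribution $\pi_\rho$ with
unit variances and correlation $0<\rho<1$. Logarithms are natural. Yu \cite{YuG}, matching
an upper bound of Yu and Tan \cite{YT}, proved that
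\begin{equation}
C_{\rm Exact}(\pi_\rho)=\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}.
\label{eq:Yu}
\end{equation}
The first term is $C_{\rm Wyner}(\pi_\rho)$. It comes from the representation
\begin{equation}
X=\Theta+N_X,\qquad Y=\Theta+N_Y,\label{eq:standard}
\end{equation}
with independent $\Theta\sim\mathcal N(0,\rho)$ and $N_X,N_Y\sim\mathcal N(0,1-\rho)$.

Since \eqref{eq:standard} is symmetric, one might expect \eqref{eq:Yu} to be attainable by
symmetric codes. It is not. Following work of Newman \cite{Newman}, Zheng and Zhou
\cite{ZZ} used Hardy's uncertainty principle \cite{Hardy} to show that an infinite
exchangeable sequence containing a jointly Gaussian pair is a Gaussian process. A closely
related, older fact is that Gaussians are extremal among nonnegative positive definite
functions \cite[Proposition 4.1]{JMR}. Thus \eqref{eq:standard} is essentially the only
conditionally i.i.d.\ representation of $\pi_\rho$, and its mixing variable is not
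discrete.

These rigidity results are qualitative. They do not say what rate is needed at a given
precision. The converse in \cite{YuG} cannot answer this either, since it applies equally
to asymmetric codes. The natural construction is to quantize $\Theta^n$ on a lattice and
keep the Gaussian noises. A dual lattice vector $\xi$ then creates an error of size about
$e^{-c|\xi|^2}$, which suggests a rate of $\frac12\log E$ for precision $e^{-nE}$. We show
that the optimal rate is exponentially smaller than this.

\subsection{Main results}

Our first result is a converse that holds at every blocklength.

\begin{thm}\label{thm:lower}
For every $0<\rho<1$, there are constants $C$ and $E_0$ such that for all $n\ge1$ and
$E\ge E_0$,
\[
\frac1n\GTV(n,e^{-nE})\ge\frac12\log\log E-C .
\]
\end{thm}

Our second result is a construction of exact codes that are symmetric except with
probability $e^{-nE}$. Write $\log^+=\max\{\log,0\}$.

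\begin{thm}\label{thm:upper}
For every $0<\rho<1$, there are constants $C$ and $E_0$ such that for all $n\ge1$ and
$E\ge E_0$,
\[
\frac1n\GEx(n,e^{-nE})\le\frac12\log\log E+\frac12\log^+\frac{\log^5E}{n}+C .
\]
\end{thm}

Together with \eqref{eq:order}, the two bounds give the following answer.

\begin{thm}\label{thm:main}
Let $0<\rho<1$, and let $G$ be either $\GTV$ or $\GEx$. There are constants $C$ and $E_0$,
depending only on $\rho$, such that for $E\ge E_0$ and $n\ge\log^5E$,
\[
\Big|\frac1nG(n,e^{-nE})-\frac12\log\log E\Big|\le C .
\]
For each fixed $n$, as $\epsilon\downarrow0$,
\[
\frac n2\log\log\log\frac1\epsilon-O(1)\le G(n,\epsilon)
\le3n\log\log\log\frac1\epsilon+O(1).
\]
\end{thm}

In particular, identical terminals can attain a sequence of precisions
$\epsilon_n\in(0,1]$ at a bounded rate if and only if $\log(1/\epsilon_n)=O(n)$. Every
exponential precision has a finite price, and no superexponential precision does. By
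contrast, distinguishable terminals attain zero error at the rate \eqref{eq:Yu}. Letting
$E\to\infty$ in Theorem \ref{thm:lower} also gives $G(n,0)=\infty$ without using
\cite{ZZ}.

\begin{rem}
We do not determine the bounded term in the rate. At a fixed blocklength, we determine the
order of growth but not its leading coefficient.
\end{rem}

In the proofs, $C$ and $c$ denote positive constants that depend only on $\rho$ and may
change from line to line. We always assume that $E\ge E_0(\rho)$, with $E_0$ large enough
and independent of $n$. We drop the superscript $n$ from vectors, and we use
$\hat f(t)=\int f(x)e^{it\cdot x}dx$. Since $\int e^{-\pi|x|^2}dx=1$, a ball of radius $R$
has volume at most $e^{\pi R^2}$ in every dimension.

\section{Proof of Theorem \ref{thm:lower}}

The argument runs as follows:
\begin{align*}
\text{symmetry}&\Longrightarrow\text{spectral bound on }p_w,\\
\text{small error}&\Longrightarrow\text{local Hardy principle}
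\Longrightarrow\text{wide spectrum of }P_{X|w}.
\end{align*}

\subsection{A Spectral Bound}

Multiply the outputs by $(1-\rho)^{-1/2}$, and denote the rescaled target by $\Pi$. With
$s=\rho/(1-\rho)$,
\begin{equation}
\E_\Pi\,e^{it\cdot X-it'\cdot Y}=e^{-(|t|^2+|t'|^2)/2}\,e^{-s|t-t'|^2/2}.\label{eq:cf}
\end{equation}
In particular, $X-Y\sim\mathcal N(0,2I_n)$ under $\Pi$. Put
\[
L=nE,\qquad r=n\log E,\qquad R^2=8(1+s)L.
\]
The Chernoff bound gives $\Pi(|X|>R)\le e^{-L}$.

Consider a symmetric code with error at most $e^{-L}$. Let each terminal replace its output
by $0$ if its norm exceeds $R$. The new code is symmetric, has the same $W$, and has error
at most $3e^{-L}$. Denote its output distribution by $P=\sum_wp_wP_w\otimes P_w$. Then, for
every bounded function $g$,
\begin{equation}
|\E_Pg-\E_\Pi g|\le6e^{-L}\sup|g|.\label{eq:test}
\end{equation}
Let $\varphi_w$ be the characteristic function of $P_w$, and define
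\[
I_w=\int_{|t|^2\le r}|\varphi_w(t)|^2e^{|t|^2}dt .
\]

\begin{prop}\label{prop:spectral}
For every $w$, we have $p_wI_w\le C^n$. Consequently, $H(W)\ge\E\log I_W-Cn$.
\end{prop}

\begin{IEEEproof}
Fix $w$, and let
$g(x)=\int_{|t|^2\le r}\overline{\varphi_w(t)}e^{|t|^2}e^{it\cdot x}dt$. Then
$\int g\,dP_w=I_w$. Because the code is symmetric,
\[
p_wI_w^2\le\sum_{w'}p_{w'}\Big|\int g\,dP_{w'}\Big|^2=\E_P\,g(X)\overline{g(Y)} .
\]
Convolution with $e^{-s|t|^2/2}$ has norm $(2\pi/s)^{n/2}$ on $L^2(\R^n)$. Hence
\eqref{eq:cf} gives $\E_\Pi\,g(X)\overline{g(Y)}\le(2\pi/s)^{n/2}I_w$. By the
Cauchy--Schwarz inequality, $\sup|g|^2\le e^{(1+\pi)r}I_w$. Thus \eqref{eq:test} yields
\[
p_wI_w\le(2\pi/s)^{n/2}+6e^{5r-L}\le C^n .
\]
\end{IEEEproof}

It remains to show that $|\varphi_w(t)|^2$ is typically not much smaller than
$e^{-|t|^2}$ when $|t|^2$ is of order $r$.

\subsection{A Local Form of Hardy's Principle}

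The next lemma adapts the Phragm\'en--Lindel\"of proof of Hardy's theorem to a bounded
disc. The logarithm in its conclusion is the source of the factor $\log E$.

\begin{lem}\label{lem:hardy}
Let $\psi\ge0$ be continuous on $\{|\zeta|\le r_0\}$ and subharmonic in its interior.
Suppose that $\psi=0$ on $[-r_0,0]$ and that
$\psi(\zeta)\le|\zeta|\sin^2(\frac12\arg\zeta)$. Then
\[
\psi(\zeta)\le\frac{54\,|\zeta|}{\log(r_0/|\zeta|)},\qquad0<|\zeta|<r_0 .
\]
\end{lem}

\begin{IEEEproof}
Let $\mu(a)=a^{-1}\max_{|\zeta|=a}\psi(\zeta)$, so that $\mu\le1$. Fix $0<a<b\le r_0$ and
$0<\alpha\le1$, and consider the sector $\{\alpha<\arg\zeta<\pi,\ |\zeta|<b\}$. The
function $\psi-\alpha\operatorname{Im}\zeta$ is nonpositive on its two radial sides, since
$\sin^2(\alpha/2)\le\alpha\sin\alpha$. It is at most $b\mu(b)$ on the arc.

The map $\xi=(e^{-i\alpha}\zeta/b)^{\pi/(\pi-\alpha)}$ sends the sector onto the upper half
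of the unit disc. There, the harmonic measure of the arc is
$\frac2\pi\arg\frac{1+\xi}{1-\xi}\le2|\xi|$. Hence, at points of the sector with
$|\zeta|=a$,
\[
\psi(\zeta)\le\alpha a+2b\mu(b)(a/b)^{1+\alpha/\pi}.
\]
The same bound holds in the reflected sector, and $\psi\le\alpha a$ when
$|\arg\zeta|\le\alpha$. Therefore,
\begin{equation}
\mu(a)\le\alpha+2\mu(b)(a/b)^{\alpha/\pi}.\label{eq:rec}
\end{equation}

Suppose that $\mu(b)\le2^{-j}$ and $\log(b/a)\ge27\cdot2^j$. Take $\alpha=2^{-j-2}$ in
\eqref{eq:rec}. As $e^{-27/(4\pi)}<1/8$, we get $\mu(a)\le2^{-j-1}$. By induction,
$\mu(a)\le2^{-j}$ whenever $\log(r_0/a)\ge27(2^j-1)$. The largest such $j$ gives the
lemma.
\end{IEEEproof}

For a unit vector $\theta\in\R^n$, define $F_{w,\theta}$ by
\[
F_{w,\theta}(z^2)=e^{-z^2}\int e^{z\theta\cdot x}P_w(dx)\int e^{-z\theta\cdot x}P_w(dx),
\qquad z\in\mathbb C .
\]
The right-hand side is even and entire in $z$, so $F_{w,\theta}$ is entire. It is
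nonnegative on $\R$, and
\begin{equation}
F_{w,\theta}(0)=1,\qquad
F_{w,\theta}(-t^2)=|\varphi_w(t\theta)|^2e^{t^2}\quad(t\in\R).\label{eq:Fneg}
\end{equation}

\begin{prop}\label{prop:growth}
For every unit vector $\theta$ and every $\zeta$ with $|\zeta|=r$, we have
$\E|F_{W,\theta}(\zeta)|\le2e^{108n}$.
\end{prop}

\begin{IEEEproof}
Let $U=\E|F_{W,\theta}|$. If $\zeta=z^2$ is real, then
$U(\zeta)=e^{-\zeta}\E_Pe^{z\theta\cdot(X-Y)}$. Apply \eqref{eq:test} to this exponential,
restricted to $\{|x-y|\le2R\}$ when $z$ is real. This gives
\[
U(\zeta)\le1+6e^{-L+|\zeta|+2R|z|}\le2,\qquad-r_0\le\zeta\le r_0,
\]
where $r_0=cL$ with $c$ small enough.

For $z=x+iy$ with real $x,y$, the definition gives
$|F_{w,\theta}(z^2)|\le e^{y^2}F_{w,\theta}(x^2)$. Since
$y^2=|\zeta|\sin^2(\frac12\arg\zeta)$, the function $\psi=\log^+(U/2)$ satisfies the two
bounds required in Lemma \ref{lem:hardy}. It is also continuous and subharmonic. Indeed,
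the logarithm of a finite sum of moduli of entire functions is subharmonic, and the series
defining $U$ converges locally uniformly. Finally, $\log(r_0/r)\ge\frac12\log E$, so Lemma
\ref{lem:hardy} gives $\psi\le108n$ on $|\zeta|=r$.
\end{IEEEproof}

\subsection{From an Upper Bound to a Lower Bound}

We use the following standard consequence of the Poisson--Jensen formula.

\begin{lem}\label{lem:PJ}
There is an absolute constant $C$ such that every entire function $F$ with $F(0)=1$
satisfies
\[
\frac4r\int_{r/4}^{r/2}\log|F(-u)|\,du
\ge-\frac C{2\pi}\int_0^{2\pi}\log^+|F(re^{i\vartheta})|\,d\vartheta .
\]
\end{lem}

\begin{IEEEproof}
By scaling, assume $r=1$. Let $m_+$ and $m_-$ be the averages over the unit circle of the
positive and negative parts of $\log|F|$. Let $\zeta_j$ be the zeros of $F$ in the unit
disc, and let $\mathcal G$ be the Green function of the disc. Jensen's formula reads
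$m_-+\sum_j\mathcal G(0,\zeta_j)=m_+$. For $|\zeta|\le\frac12$, the Poisson--Jensen formula
gives
\[
\log|F(\zeta)|\ge-3m_--\sum_j\mathcal G(\zeta,\zeta_j).
\]
The average of $\mathcal G(\cdot,\xi)$ over $[-\frac12,-\frac14]$ is at most
$C\mathcal G(0,\xi)$. For $|\xi|\le\frac34$, this holds because the logarithm is locally
integrable and $\mathcal G(0,\xi)\ge\log\frac43$. For $|\xi|>\frac34$, it is Harnack's
inequality. Averaging proves the lemma.
\end{IEEEproof}

Let $\theta$ be uniform on the unit sphere, and let $u$ be uniform on $[r/4,r/2]$,
independently of $\theta$. The unit sphere has area at least $C^{-n}n^{-n/2}$. Using polar
coordinates and \eqref{eq:Fneg}, we obtain
\[
I_w\ge C^{-n}(r/n)^{n/2}\,\E_{\theta,u}F_{w,\theta}(-u).
\]
Take logarithms, and apply Jensen's inequality and Lemma \ref{lem:PJ}. By Proposition
\ref{prop:growth}, on $|\zeta|=r$ we have
$\E\log^+|F_{W,\theta}|\le\log(1+\E|F_{W,\theta}|)\le Cn$. Hence,
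\[
\E\log I_W\ge\frac n2\log\frac rn-Cn=\frac n2\log\log E-Cn .
\]
Proposition \ref{prop:spectral} now yields Theorem \ref{thm:lower}.

\section{Proof of Theorem \ref{thm:upper}}

Proposition \ref{prop:spectral} shows what is needed. Most of the probability must be
carried by densities whose Fourier transforms fall far below the Gaussian once $|t|^2$
exceeds a constant multiple of $n\log E$. We construct such a density and place it on a
coarse lattice. The main difficulty is that the rest of the target must again be
decomposed into nonnegative \emph{symmetric} terms, up to an error $e^{-nE}$. The steps are
\begin{align*}
\text{Ingham kernel}&\Longrightarrow\text{lattice code}
\Longrightarrow\text{cancellation of aliasing}\\
&\Longrightarrow\text{spectral factorization}\Longrightarrow\text{exact completion}.
\end{align*}
Notation introduced in Section II is not carried over.

\subsection{Reduction to a Translation-Invariant Kernel}

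Let $\phi$ be the standard Gaussian density on $\R^n$, and let $Z\sim\phi$. For real
$f\in L^2(\R^n)$, write
\begin{equation}
[f](x,y)=\int f(x-w)f(y-w)\,dw
=\frac1{(2\pi)^n}\int|\hat f(t)|^2e^{it\cdot(x-y)}dt .\label{eq:bracket}
\end{equation}
After multiplying the outputs by $\sqrt{2\rho/(1-\rho^2)}$, the target density becomes
\[
\omega(x)\omega(y)k(x,y),\qquad k=[\phi]=(4\pi)^{-n/2}e^{-|x-y|^2/4}.
\]
Here $\omega(x)=\kappa^ne^{-(1-\rho)|x|^2/(4\rho)}$, and $\kappa$ depends only on $\rho$.

It suffices to write $k$ as a countable sum of products $\psi(x)\psi'(y)$ of nonnegative
functions. Each product defines a value of $W$, with probability
$\int\omega\psi\int\omega\psi'$ and with conditional densities proportional to $\omega\psi$
and $\omega\psi'$. The two channels agree if $\psi=\psi'$.

We use the parameters
\begin{gather*}
J=\lceil\log_2E\rceil,\qquad m=\frac{10^{-5}}{J+1},\qquad\eta=10^5m^2,\qquad
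N=\max\{n,\lceil\log^5E\rceil\},\\
S=\frac Nm,\qquad r_j=\frac{2^jN}\eta,\qquad T=r_J,\qquad R=\frac{\sqrt T}{40},\qquad
\delta=N^{-1/5}.
\end{gather*}
Note that $(J+1)\eta=m$. As $E\to\infty$, uniformly in $n$, we have $m\to0$, $N\to\infty$,
and $T/(NE)\to\infty$. In particular, any factor $C^N$ is $e^{o(S)}$ and $e^{o(T)}$. For
large $E$, we also have
\begin{equation}
1/m\le N,\qquad S^2/N\le T,\qquad\delta\log T\le C.\label{eq:par}
\end{equation}

Throughout, $\zeta=u+iv$ is a complex number. For $z\in\mathbb C^n$, we write
$z\cdot z=\sum z_i^2$ and $|z|^2=\sum|z_i|^2$. Define the weights
\[
\Omega(\zeta)=\exp\Big(12m|v|-10^4m^2|u|+\frac{v^2}{2T}\Big),\qquad
\Gamma(u)=\exp\Big(\frac{|u|}8\,1\{|u|>T\}\Big).
\]
Suppose that $\zeta=z\cdot z$, where $z=x+it$ with $x,t\in\R^n$ and $|x|\le4R$. Then
$u=|x|^2-|t|^2$ and $v=2|x|t_1$, where $t_1$ is the component of $t$ along $x$. We have
$12m|v|\le10^4m^2|x|^2+t_1^2/50$ and $v^2/(2T)\le t_1^2/50$. Also, $|u|>T$ forces $u<0$.
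Therefore,
\begin{equation}
\Omega(z\cdot z)\le e^{t_1^2/25+10^4m^2|t|^2}\le e^{|t|^2/16},\qquad
\Gamma(u)\le e^{|t|^2/8}.\label{eq:Omega}
\end{equation}

\subsection{A Kernel of Ingham Type}

Let $\sinc\zeta=\sin\zeta/\zeta$. Following Ingham's product construction \cite{Ingham},
set
\[
A(\zeta)=c_A\,\sinc^{2N}(\zeta/S)\prod_{j=0}^J\sinc^{2^{j+1}N}(\zeta/r_j),
\]
where $c_A$ makes $A$ a probability density on $\R$. This kernel has exponential type of
order $m$, and it decays at a rate much larger than $m^2$ over $J$ dyadic scales. These
two requirements are what dictate $m\asymp1/\log E$.

\begin{lem}\label{lem:A}
For every $\zeta$,
\[
|A(\zeta)|\le\frac{C\sqrt N}S\min\big\{e^{4m|v|},e^{2Nv^2/S^2}\big\}
\Big(1+\frac{u^2}{3S^2}\Big)^{-N}\min\big\{1,e^{N-\eta\min\{|u|,T\}/5}\big\}.
\]
\end{lem}

\begin{IEEEproof}
The elementary bounds $(1+u^2/3)\sin^2u\le u^2$ and $|\sinh v|\le|v|\cosh v$ give
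\[
|\sinc\zeta|^2=\frac{\sin^2u+\sinh^2v}{u^2+v^2}\le\frac{\cosh^2v}{1+u^2/3}.
\]
Apply this to each factor of $A$. The dependence on $v$ follows from
$\cosh^2v\le\min\{e^{2|v|},e^{v^2}\}$ and
\[
\frac NS+\sum_j\frac{2^jN}{r_j}=2m,\qquad
\frac N{S^2}+\sum_j\frac{2^jN}{r_j^2}\le\frac{2N}{S^2}.
\]
Since $\sinc^2u\ge e^{-u^2}$ on $[-1,1]$, we have $A(u)\ge c_Ae^{-2Nu^2/S^2}$ on $[-S,S]$.
Thus $c_A\le C\sqrt N/S$.

It remains to bound $\prod_j(1+u^2/(3r_j^2))^{-2^jN}$, which is at most $1$ and decreases
in $|u|$. If $3r_j\le|u|\le6r_j$, its $j$th factor is at most
$4^{-\eta r_j}\le e^{-\eta|u|/5}$. If $|u|\le3r_0$, then $e^{N-\eta|u|/5}\ge1$. These
ranges cover $|u|\le T$.
\end{IEEEproof}

\begin{lem}\label{lem:smooth}
Let $\alpha:\R\to[-1,1]$ be $(2/S)$-Lipschitz and supported in $[-2S,2S]$. Put
$\chi=\alpha*A$ and $f(x)=\phi(x)\chi(|x|^2-n)$. Then $|\chi-\alpha|\le CN^{-1/2}$ on
$\R$. Moreover, $\hat f(t)=a(-|t|^2)e^{-|t|^2/2}$, where $a$ is entire, is real on $\R$,
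and satisfies
\begin{equation}
|a(\zeta)|\le C^N(1+|u|/S)^{-N}e^{5m|v|-10^4m^2|u|}\,\Gamma(u)^{1/2}.\label{eq:global}
\end{equation}
For each fixed $B$, and for $E$ large enough in terms of $B$,
\begin{equation}
|a(\zeta)-\alpha(u)|\le C_BN^{-1/2}e^{4Nv^2/S^2},\qquad|\zeta|\le BS.\label{eq:local}
\end{equation}
\end{lem}

\begin{IEEEproof}
By Cauchy's theorem, $\int A(s+iv)ds=1$. Hence, Lemma \ref{lem:A} gives
\begin{equation}
|\chi(\zeta)-\alpha(u)|\le\frac2S\int|s|\,|A(s+iv)|\,ds\le CN^{-1/2}e^{2Nv^2/S^2}.
\label{eq:chi}
\end{equation}
Let $D(u)=(1+|u|/S)^{-N}e^{-\eta\min\{|u|,T\}/5}$. The function $\log D$ is
$2m$-Lipschitz. Lemma \ref{lem:A} and the support condition therefore give
$|\chi(\zeta)|\le C^Ne^{4m|v|}D(u)$.

For $z\in\R^n$, completing the square gives
$\int f(x)e^{z\cdot x}dx=e^{z\cdot z/2}a(z\cdot z)$, where
\[
a(\zeta)=\E\,\chi(\zeta+h),\qquad h=2\sqrt\zeta\,Z_1+|Z|^2-n .
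\]
This expression is even and entire in $\sqrt\zeta$. So $a$ is entire, and the identity
extends to $z\in\mathbb C^n$. Since $a$ is real on $[0,\infty)$, it is real on $\R$.

We have $6m|h|\le144m^2|\zeta|+Z_1^2/4+6m(|Z|^2+n)$. Consequently,
\[
|a(\zeta)|\le C^Ne^{4m|v|}D(u)\,\E e^{6m|h|}\le C^Ne^{5m|v|+144m^2|u|}D(u).
\]
As $\eta/5=2\cdot10^4m^2$, this implies \eqref{eq:global} for $|u|\le T$. For $|u|>T$, it
implies \eqref{eq:global} because $10144m^2\le1/16$.

Finally, let $|\zeta|\le BS$. Then
\[
2N(v+\operatorname{Im}h)^2/S^2\le4Nv^2/S^2+16BmZ_1^2,\qquad\E|h|\le C_B\sqrt S .
\]
Apply \eqref{eq:chi} at $\zeta+h$, use the Lipschitz bound on $\alpha$, and take
expectations. This proves \eqref{eq:local}.
\end{IEEEproof}

We now split the Gaussian into a main part and a tail. Let
\[
\vartheta(u)=\frac\pi2\min\{1,(|u|/S-1)^+\},\qquad\alpha_0=\cos\vartheta,\qquad
\alpha_1=\sin\vartheta .
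\]
For $j=0,1$, define $\chi_j=\alpha_j*A$ and $f_j(x)=\phi(x)\chi_j(|x|^2-n)$. These are
Schwartz functions with
\[
0\le f_j\le\phi,\qquad\hat f_j(t)=a_j(-|t|^2)e^{-|t|^2/2}.
\]
Lemma \ref{lem:smooth} applies to $\alpha_0$ and $\alpha_1-1$. The corresponding functions
$a$ are $a_0$ and $a_1-1$.

\subsection{A Criterion for Nonnegativity}

Call a real function $\psi$ on $\R^n$ \emph{admissible} if
\begin{equation}
0\le\psi(x)\le2\phi(x)\ \ (|x|\le4R),\qquad|\psi(x)|\le2e^{-R|x|/2}\ \ (|x|\ge R),\qquad
|\hat\psi(t)|\le C^Ne^{-|t|^2/4}.\label{eq:adm}
\end{equation}
By \eqref{eq:global}, $f_1$ is admissible. The other admissible functions that we need
come from the next lemma.

\begin{lem}\label{lem:pos}
Let $b$ be entire on $\mathbb C^n$. Suppose that for all $|x|\le4R$ and $t\in\R^n$,
\[
|b(x+it)|\le C^Ne^{|t|^2/4},\qquad\E|b(x+iZ)-1|\le\tfrac13 .
\]
Define $\Phi$ by $\hat\Phi(t)=b(it)e^{-|t|^2/2}$. Then $|\Phi(x)-\phi(x)|\le\phi(x)/3$ for
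$|x|\le4R$, and $|\Phi(x)|\le2e^{-R|x|/2}$ for $|x|\ge R$.
\end{lem}

\begin{IEEEproof}
For $|x_0|\le4R$, shift the contour in the Fourier inversion formula from $it$ to
$x_0+it$. The growth bound justifies the shift, and we obtain
\[
\Phi(x)=(2\pi)^{-n/2}e^{|x_0|^2/2-x_0\cdot x}\,
\E\big[b(x_0+iZ)e^{iZ\cdot(x_0-x)}\big].
\]
Take $x_0=x$ for the first claim and $x_0=Rx/|x|$ for the second.
\end{IEEEproof}

\subsection{The Lattice Code and Its Aliasing Terms}

Let $d^2=B_0S$, where the constant $B_0\ge1$ is chosen below. The Minkowski--Hlawka theorem
\cite[Chapter 1]{CS} provides a lattice packing of balls in $\R^n$ with density at least
$2^{-n}$. Equivalently, there is a lattice $\Lambda^*$ with minimum distance $d$ whose
covolume is at most the volume of a ball of radius $d$. Let
\[
\Lambda=\{w:\ w\cdot\xi\in2\pi\mathbb Z\text{ for all }\xi\in\Lambda^*\},
\]
and let $V$ be the covolume of $\Lambda$. Then
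\begin{equation}
1/V\le(CB_0S/n)^{n/2}.\label{eq:V}
\end{equation}
By a volume comparison, $\Lambda^*$ has at most $(2j+3)^n$ points of norm at most
$(j+1)d$. It follows that
\begin{equation}
\sum_{\xi\in\Lambda^*\setminus\{0\}}|\xi|^{-2N}\le2\cdot5^nd^{-2N},\qquad
\sup_xV\sum_{w\in\Lambda}e^{-c|x-w|^2}\le C^n .\label{eq:sums}
\end{equation}
The second bound holds for each fixed $c$, by Poisson summation and $d^2/n\to\infty$.

The main part of the code is
\[
K_0(x,y)=V\sum_{w\in\Lambda}f_0(x-w)f_0(y-w).
\]
Poisson summation and integration by parts give
\begin{equation}
K_0(x,y)=[f_0](x,y)+\int\Psi(w)\,\Delta_w^N\big(f_0(x-w)f_0(y-w)\big)\,dw,
\label{eq:alias}
\end{equation}
where $\Psi(w)=\sum_{\xi\in\Lambda^*\setminus\{0\}}(-|\xi|^2)^{-N}e^{i\xi\cdot w}$ is real.
The last term of \eqref{eq:alias} is the aliasing error. We cancel it exactly.

Consider the monomials $e_\gamma(z)=m^{|\gamma|/2}z^\gamma/\sqrt{\gamma!}$ with
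$|\gamma|\le2N$. Their number is $M=\binom{n+2N}{n}\le8^N$. They are orthonormal when the
coordinates of $z$ are independent circular complex Gaussians of variance $1/m$. Expand the
polynomial $((z+z')\cdot(z+z'))^N$ in the products $e_\gamma(z)e_{\gamma'}(z')$. The
coefficient matrix is real and symmetric. With $z'$ an independent copy of $z$, its squared
Hilbert--Schmidt norm is at most
\[
\E|z+z'|^{4N}=(2/m)^{2N}n(n+1)\cdots(n+2N-1)\le(6S)^{2N}.
\]
Diagonalizing it gives real polynomials $Q_1,\dots,Q_M$ and real numbers $\mu_i$ with
$|\mu_i|\le(6S)^N$ such that
\[
((z+z')\cdot(z+z'))^N=\sum_i\mu_iQ_i(z)Q_i(z'),\qquad
\sum_i|Q_i(z)|^2=\Xi(|z|^2),
\]
where $\Xi(\zeta)=\sum_{j\le2N}(m\zeta)^j/j!$. Put
\[
h_i=Q_i(-\partial)f_0,\qquad\varepsilon_0=2(30/B_0)^N,\qquad
\lambda_i(w)=\varepsilon_0-\mu_i\Psi(w).
\]
By \eqref{eq:sums}, $0\le\lambda_i\le2\varepsilon_0$. Equation \eqref{eq:alias} becomes
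\begin{equation}
K_0(x,y)+\sum_i\int\lambda_i(w)h_i(x-w)h_i(y-w)\,dw
=[f_0](x,y)+\varepsilon_0\sum_i[h_i](x,y).\label{eq:cancel}
\end{equation}

The functions $h_i$ may change sign. We therefore add them, with both signs, to a Gaussian
carrier:
\[
\psi_{i,\pm,w}=\phi\pm\sqrt{M\lambda_i(w)/\delta}\;h_i .
\]
The cross terms cancel, so that
\begin{equation}
\frac\delta{2M}\sum_{i,\pm}\psi_{i,\pm,w}(x)\psi_{i,\pm,w}(y)
=\delta\phi(x)\phi(y)+\sum_i\lambda_i(w)h_i(x)h_i(y).\label{eq:carrier}
\end{equation}

\begin{lem}\label{lem:B0}
If $B_0$ is a large enough constant, then every $\psi_{i,\pm,w}$ is admissible, and
\begin{equation}
\varepsilon_0|\Xi(-\zeta)a_0(\zeta)^2|\le e^{-2N}e^{12m|v|-10^4m^2|u|}\,\Gamma(u).
\label{eq:Xi}
\end{equation}
\end{lem}

\begin{IEEEproof}
We have
\[
|\Xi(\zeta)|\le e^N(1+|\zeta|/S)^{2N}\le e^N(1+|u|/S)^{2N}e^{2m|v|}.
\]
Together with \eqref{eq:global}, this gives \eqref{eq:Xi} with $C^N\varepsilon_0$ in place
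of $e^{-2N}$.

Next, let $z=x+it$ with $|x|\le4R$, and let $\zeta=z\cdot z$. Since
$|z|^2\le|u|+2|t|^2$, we have $|Q_i(z)|\le C^N(1+|u|/S)^Ne^{2m|t|^2}$. By
\eqref{eq:global} and \eqref{eq:Omega},
\[
|Q_i(z)a_0(z\cdot z)|\le C^Ne^{|t|^2/4}.
\]
None of these constants depends on $B_0$, and $M/\delta\le16^N$. Hence, for large $B_0$,
\eqref{eq:Xi} holds and Lemma \ref{lem:pos} applies to
$b(z)=1\pm\sqrt{M\lambda_i(w)/\delta}\,Q_i(z)a_0(z\cdot z)$. The corresponding function
$\Phi$ is $\psi_{i,\pm,w}$.
\end{IEEEproof}

We fix such a $B_0$ and absorb it into $C$.

\subsection{Spectral Factorization of the Remainder}

By \eqref{eq:bracket}, the kernel $[f_0]+[f_1]+\varepsilon_0\sum_i[h_i]-k$ has spectral
density $q(-|t|^2)e^{-|t|^2}$, where
\[
q(\zeta)=a_0(\zeta)^2+a_1(\zeta)^2-1+\varepsilon_0\Xi(-\zeta)a_0(\zeta)^2 .
\]
The function $q$ may grow beyond $|u|=T$, so we cut it off. Define the entire functions
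\[
\Sigma(\zeta)=\frac1{\sqrt{2\pi T}}\int_{-T/2}^{T/2}e^{-(\zeta-s)^2/(2T)}ds,\qquad
g=q\Sigma .
\]
Both are real on $\R$. Gaussian tail bounds give
\begin{equation}
|\Sigma(\zeta)|\le e^{v^2/(2T)}/\Gamma(u),\qquad
0\le1-\Sigma(u)\le2e^{-T/32+|u|/8}.\label{eq:Sigma}
\end{equation}

\begin{lem}\label{lem:g}
We have $|g|\le C^N\Omega$. For $|x|\le4R$ and $z=x+iZ$, we have
$\E|g(z\cdot z)|\le CN^{-1/2}$. Moreover, $g(u)=\int\check g(\theta)e^{i\theta u}d\theta$
on $\R$, with $\|\check g\|_1\le CN^{-1/4}$.
\end{lem}

\begin{IEEEproof}
Write $a_1^2-1=2(a_1-1)+(a_1-1)^2$. By \eqref{eq:global}, \eqref{eq:Xi}, and
\eqref{eq:Sigma},
\[
|g(\zeta)|\le\big(C^N(1+|u|/S)^{-N}+e^{-2N}\big)\Omega(\zeta).
\]
This proves the first claim. It also shows that for a large constant $B_1$,
\begin{equation}
|g(\zeta)|\le e^{-N}\Omega(\zeta),\qquad|u|\ge B_1S.\label{eq:far}
\end{equation}
In the complementary region, we have
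\begin{equation}
|g(\zeta)|\le CN^{-1/2}e^{CNv^2/S^2},\qquad|u|\le B_1S.\label{eq:near}
\end{equation}
To see this, note that $\Omega(\zeta)\le e^{N+37Nv^2/S^2}$ and
$|\Sigma(\zeta)|\le e^{Nv^2/S^2}$, by \eqref{eq:par}. For $|v|\ge S$, \eqref{eq:near}
follows from $|g|\le C^N\Omega$. For $|v|\le S$, it follows from \eqref{eq:local}, the
identity $\alpha_0^2+\alpha_1^2=1$, and \eqref{eq:Xi}.

For the second claim, put $\zeta=z\cdot z$, and let $Z_1$ be the component of $Z$ along
$x$. We split the expectation into three events.
\begin{itemize}
\item By \eqref{eq:Omega}, the event $\{|Z|^2>S\}$ contributes at most
$C^Ne^{-S/8}\E e^{|Z|^2/4}\le e^{-N}$.
\item By \eqref{eq:far} and \eqref{eq:Omega}, the event $\{|Z|^2\le S,\ |u|\ge B_1S\}$
contributes at most $e^{-N+10^4mN}\E e^{Z_1^2/25}\le Ce^{-N/2}$.
\item On the remaining event, $|x|^2\le(B_1+1)S$, and so $Nv^2/S^2\le CmZ_1^2$. By
\eqref{eq:near}, it contributes at most $CN^{-1/2}$.
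\end{itemize}

For the third claim, let $\sigma=S/\sqrt N$. The function $g$ decays exponentially in the
strip $|v|\le\sigma$. By \eqref{eq:far}, \eqref{eq:near}, and \eqref{eq:par},
\[
\int|g(u\pm i\sigma)|^2du\le\frac{CS}N+\frac{Ce^{-2N+24\sqrt N}}{m^2}\le\frac{CS}N .
\]
Plancherel's theorem gives
$\int|\check g(\theta)|^2e^{2\sigma|\theta|}d\theta\le CS/N$. By the Cauchy--Schwarz
inequality, $\|\check g\|_1^2\le CS/(N\sigma)=CN^{-1/2}$.
\end{IEEEproof}

We want to realize $\delta-g$ as a sum of squares. Its square root need not be entire, so
Lemma \ref{lem:pos} would not apply to it. We use the Wiener--Hopf factor \cite{Krein}
instead.

\begin{prop}\label{prop:WH}
There are admissible functions $\Phi_+$ and $\Phi_-$ such that
\[
|\hat\Phi_+(t)|^2+|\hat\Phi_-(t)|^2=\big(1-g(-|t|^2)/\delta\big)e^{-|t|^2}.
\]
\end{prop}

\begin{IEEEproof}
By Lemma \ref{lem:g}, $\|\check g\|_1/\delta\le CN^{-1/20}$. The power series of the
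logarithm therefore gives
\[
\log(1-g(u)/\delta)=\int\beta(\theta)e^{i\theta u}d\theta,\qquad
\|\beta\|_1\le CN^{-1/20},\qquad\beta(-\theta)=\overline{\beta(\theta)} .
\]
Define
\[
F(\zeta)=\exp\int_0^\infty\beta(\theta)e^{i\theta\zeta}d\theta\quad(v\ge0),\qquad
F(\zeta)=\frac{1-g(\zeta)/\delta}{\overline{F(\bar\zeta)}}\quad(v<0).
\]
On $\R$, we have $|F|^2=1-g/\delta$. Thus $F$ is continuous across $\R$, and it is entire
by Morera's theorem. For $v\ge0$, we have $|F-1|\le CN^{-1/20}$. Hence, in the whole
plane,
\[
|F(\zeta)-1|\le CN^{-1/20}+2|g(\zeta)|/\delta .
\]
By Lemma \ref{lem:g} and \eqref{eq:Omega}, Lemma \ref{lem:pos} applies to
$b(z)=F(z\cdot z)$. Let $\Phi$ be the resulting complex-valued function, and set
\[
\Phi_\pm=(\operatorname{Re}\Phi\pm\operatorname{Im}\Phi)/\sqrt2 .
\]
Then $|\Phi_\pm|\le|\Phi|$, and $\Phi_\pm\ge(2^{-1/2}-1/3)\phi$ on $\{|x|\le4R\}$. Since
$\Phi$ is even, its real and imaginary parts have real Fourier transforms. Therefore
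$|\hat\Phi_+|^2+|\hat\Phi_-|^2=|\hat\Phi|^2$, and both functions are admissible.
\end{IEEEproof}

We collect all the correction terms in
\begin{align*}
K_1(x,y)={}&\big([f_1]+\delta[\Phi_+]+\delta[\Phi_-]\big)(x,y)\\
&+\frac\delta{2M}\sum_{i,\pm}\int\psi_{i,\pm,w}(x-w)\psi_{i,\pm,w}(y-w)\,dw .
\end{align*}
By \eqref{eq:cancel}, \eqref{eq:carrier}, and Proposition \ref{prop:WH}, the kernel
$K_0+K_1-(1+2\delta)k$ is translation invariant, with spectral density
$(q-g)(-|t|^2)e^{-|t|^2}$. On $\R$, \eqref{eq:global} and \eqref{eq:Xi} give
$|q(u)|\le C^Ne^{|u|/8}$. Since $q-g=q(1-\Sigma)$, \eqref{eq:Sigma} yields
\begin{equation}
\sup_{x,y}|K_0+K_1-(1+2\delta)k|\le C^Ne^{-T/32}.\label{eq:approx}
\end{equation}

\subsection{Discretization of the Correction Terms}

Write $K_1(x,y)=\int\psi_\tau(x)\psi_\tau(y)\,\nu(d\tau)$. Here $\tau$ consists of a label
from a finite set and a point $w\in\R^n$, and $\psi_\tau$ is the translate by $w$ of an
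admissible function. The measure $\nu$ is Lebesgue measure in $w$, and the labels have total
weight $1+3\delta$.

Let $|x|,|y|\le R$. If $|w|>2R$, then $|x-w|,|y-w|\ge|w|/2$. By \eqref{eq:adm}, these $w$
contribute at most
\[
16\int_{|w|>2R}e^{-R|w|/2}dw\le16e^{-R^2/2}(8\sqrt n/R)^n\le16e^{-T/3200}
\]
in absolute value. Let $K_1'$ be the part of $K_1$ with $|w|\le2R$. For these $w$, the
functions $\psi_\tau$ are nonnegative on $\{|x|\le R\}$, and
\begin{equation}
K_1'\le[f_1]+12\delta k\qquad\text{for }|x|,|y|\le R.\label{eq:K1}
\end{equation}
The $\nu$-measure of these $\tau$ is at most $4e^{4\pi R^2}\le e^{T/100}$.

We replace $K_1'$ by a finite sum, by the usual argument for positive cubature rules
\cite{Tch}. The Fourier bound in \eqref{eq:adm} gives
$|\psi_\tau|,|\nabla\psi_\tau|\le C^N$. Let $\tilde\psi_\tau$ be the Taylor polynomial of
$\psi_\tau$ at $0$ of degree $\lceil T\rceil-1$. For $|x|\le R$,
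\[
|\psi_\tau(x)-\tilde\psi_\tau(x)|
\le C^N\int e^{-|t|^2/4}\frac{(R|t|)^{\lceil T\rceil}}{\lceil T\rceil!}\,dt
\le C^Ne^{-T}\int e^{-|t|^2/4+eR|t|}dt\le e^{-T/2}.
\]
The products $\tilde\psi_\tau(x)\tilde\psi_\tau(y)$ lie in a space of dimension at most
$\lceil T\rceil^{2n}$. In finite dimension, the mean of a bounded random vector lies in the
convex hull of its range. By Carath\'eodory's theorem, the restriction of $\nu$ to
$\{|w|\le2R\}$ can thus be replaced by a measure $\sum_lc_l\delta_{\tau_l}$ on the same
set, with at most $\lceil T\rceil^{2n}+1$ atoms, without changing its mass or the integral
of these products. Put
\[
K_2(x,y)=\sum_lc_l\,\psi_{\tau_l}(x)\psi_{\tau_l}(y).
\]
Then $|K_2-K_1'|\le e^{-T/3}$ for $|x|,|y|\le R$. Combining this with \eqref{eq:approx}, we
obtain
\begin{equation}
|K_0+K_2-(1+2\delta)k|\le e^{-T/4000}\qquad\text{for }|x|,|y|\le R.\label{eq:approx2}
\end{equation}

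\subsection{Exact Completion and Evaluation of the Entropy}

Let $\ell=T/10^4$ and $\mathcal B=\{x:|x|^2\le\ell\}$. On $\mathcal B\times\mathcal B$, we
have $k\ge(4\pi)^{-n/2}e^{-\ell}$, so the error in \eqref{eq:approx2} is at most
$e^{-\ell}k$. Define
\[
K=\frac{(K_0+K_2)\,1_{\mathcal B\times\mathcal B}}{1+2\delta+e^{-\ell}},\qquad K_3=k-K .
\]
The kernel $K$ is a countable sum of terms $\psi(x)\psi(y)$ with $\psi\ge0$. Moreover,
$0\le K_3\le k$ everywhere, and $K_3\le2e^{-\ell}k$ on $\mathcal B\times\mathcal B$. By the
Gaussian tail bound and $T/(nE)\to\infty$,
\begin{equation}
\iint\omega(x)\omega(y)K_3(x,y)\,dx\,dy\le e^{-cT}\le e^{-nE}.\label{eq:rest}
\end{equation}

We decompose $K_3$ without regard to symmetry, using dyadic cells as in \cite{LE}. A cell of
level $j\ge0$ is the intersection of a dyadic cube of side $2^{-j}$ with either
$\mathcal B$ or its complement. On each product of two such cells, let $K_{3,j}$ equal the
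infimum of $K_3$ over that product. Put $K_{3,-1}=0$.

On each product of cells, $K_3$ is $e^T$-Lipschitz. For the part $K_0$, this follows from
$|\nabla f_0|\le C$, $f_0\le\phi$, and \eqref{eq:sums}. For $K_2$, it follows from
$|\psi_\tau|,|\nabla\psi_\tau|\le C^N$ and $\sum_lc_l\le e^{T/100}$. Hence,
\[
K_3=\sum_{j\ge0}(K_{3,j}-K_{3,j-1}),
\]
and each increment is a nonnegative combination of products of indicators. The identity
$k=K+K_3$ now defines an exact code. By \eqref{eq:rest}, its two channels differ with
probability at most $e^{-nE}$.

It remains to bound $H(W)$. The values of $W$ fall into three groups, coming from $K_3$,
$K_2$, and $K_0$. Specifying the group costs at most $\log3$.

\emph{The values coming from $K_3$.} Let $b_j$ be the total probability of level $j$. By
\eqref{eq:rest}, the Lipschitz bound, and $\int\omega\le C^n$, we have
$b_j\le\min\{e^{-cT},e^{3T}2^{-j}\}$. Thus $\sum_j(j+1)b_j\le C$. To a product of level-$j$
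cells lying in the unit cubes with corners $a,a'\in\mathbb Z^n$, assign the reference
weight
\[
p'=C^{-n}2^{-(2n+1)j}e^{-|a|^2-|a'|^2}.
\]
For large $C$, these weights sum to at most $1$. On that product of cells,
$\log(1/p')\le Cn(j+1)+2|x|^2+2|y|^2$. Since $p\log(p'/p)\le p'$ and the target has second
moment at most $Cn$, this group contributes at most
\[
\sum p\log\frac1p\le1+\sum p\log\frac1{p'}\le Cn .
\]

\emph{The values coming from $K_2$.} Under the probability density
$\omega(x)\omega(y)\phi(x-w)\phi(y-w)$, the vector $U=x-w$ has i.i.d.\ centered Gaussian
coordinates whose variance depends only on $\rho$. Since $\alpha_1=0$ on $[-S,S]$ and
$n\le S$, Lemma \ref{lem:smooth} gives
\[
\iint\omega(x)\omega(y)[f_1](x,y)\,dx\,dy\le\E\chi_1(|U|^2-n)
\le CN^{-1/2}+\Pr(|U|^2>S)\le C\delta .
\]
By \eqref{eq:K1} and $|K_2-K_1'|\le e^{-T/3}$, this group has probability at most
$C\delta$. By \eqref{eq:par}, it contributes at most
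$C\delta\log(\lceil T\rceil^{2n}+1)\le Cn$.

\emph{The values coming from $K_0$.} By the preceding bounds, this group has probability at
least $1/2$. The value indexed by $w\in\Lambda$ has probability
\[
p_w\le V(\omega*\phi)(w)^2\le C^nVe^{-c|w|^2}.
\]
Shannon entropy is at most R\'enyi entropy of order $1/2$. By \eqref{eq:sums}, the
conditional entropy of $W$ within this group is therefore at most
\[
2\log\sum_{w\in\Lambda}\sqrt{2p_w}\le\log\frac1V+Cn .
\]

Adding the three contributions and using \eqref{eq:V}, we obtain
\[
H(W)\le\frac n2\log\frac{N}{nm}+Cn
\le n\Big[\frac12\log\log E+\frac12\log^+\frac{\log^5E}n+C\Big].
\]
This proves Theorem \ref{thm:upper}.

\end{document}
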